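# A SHORT PROOF OF THE OBJECTIVE THAT SEMIVALUE CREDITS ASCEND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that samples a group of answers can be trained by crediting each answer with what it adds to subsets of the others. The main theorem of the RuleForge paper identifies the objective that such a semivalue credit ascends. For independent on-policy samples and a set function that does not depend on the policy, the expected plain policy-gradient update is the gradient of a weighted sum of the expected values of 1 to $n$ samples. The weights are explicit, with and without centering by the group mean. We prove this theorem by differentiating one identity and adding up coefficients. The idea is to sort the update by subset instead of by sample. The proof uses no conditional expectation and no reduction to a representative sample, and it treats centered and uncentered credits together. It holds for finite sample spaces, and for infinite ones under the usual conditions for differentiating under the integral sign.

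## 1 INTRODUCTION

The value of a set of answers is rarely the sum of their separate values. RuleForge (Anonymous, 2027) trains a language model, the writer, to propose scheduling rules, and two rules that fix the same goal are worth no more than one. It therefore credits each of $n$ sampled rules with its Shapley share of the group's gain.

Proposition 1 of that paper says what this training optimizes. Let $J_m$ be the expected gain of $m$ rules drawn independently from the writer. Under the plain on-policy gradient, the Shapley credit ascends $\sum_{m\le n}J_m/m$, and centering removes the last term. The proposition gives the corresponding weights for every semivalue and every fixed set function. We take it as the paper's main theorem, since it is the map from credits to objectives that the paper lists in its first contribution.

The original proof follows one rule. It conditions on that rule, introduces its expected marginal gain against $k$ others, and relates this function to $\nabla J_{k+1}$ through exchangeability and a baseline argument. Centering then takes a second gradient computation.

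Is there a better unit than the rule? Two facts point to the subset of rules, or *coalition*. First, a coalition's gain has the same coefficient in the credit of each of its members, and centering preserves this. Second, if we move the parameters of all its members by the same amount, its expected gain is just $J_m$ at the moved parameters, whatever we do to the other rules. Each coalition thus contributes its members' coefficient times $\nabla J_m$, and it only remains to add up.

This note offers two things.

- A self-contained proof of the full proposition in two steps, with and without centering (Section 3).
- Two further uses of the same steps, for independent rules with different distributions on a finite rule set, and for two other published set-level advantages (Section 4).

## 2 PROBLEM STATEMENT

Fix a prompt. The *writer* $\pi_\theta$ is a distribution on a finite set of rules, differentiable in $\theta$ on an open subset of $\mathbb R^d$. This covers RuleForge, whose rules are token sequences of bounded length. A *group* consists of $n$ independent draws $r_1,\dots,r_n$ from $\pi_\theta$, with *scores* $s_i=\nabla_\theta\log\pi_\theta(r_i)$. A probability that equals zero is at a minimum and has zero gradient. We set the score to zero there, so $\nabla\pi_\theta(r_i)=\pi_\theta(r_i)\,s_i$ always holds.

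Let $\gamma$ be any real set function on rules that does not depend on $\theta$, with $\gamma(\emptyset)=0$. A *coalition* is a set of positions $S\subseteq\{1,\dots,n\}$, so copies of a rule are separate players. Its *gain* is $\gamma_S=\gamma(\{r_i:i\in S\})$, and $J_m(\theta)=\mathbb E\,\gamma_S$ for $|S|=m$.

**Semivalue credits.** Given weights $q_0,\dots,q_{n-1}$, the credit of rule $i$ and the group's mean credit are

$$
R_i=\sum_{k=0}^{n-1}\frac{q_k}{\binom{n-1}{k}}\sum_{T\not\ni i,\ |T|=k}\big(\gamma_{T\cup\{i\}}-\gamma_T\big),
\qquad
\bar R=\frac1n\sum_{i=1}^nR_i. \tag{1}
$$

We put $q_n=0$. A semivalue has nonnegative weights that sum to one, but we allow any real weights. The task is to find the expectation of the update $\sum_i(R_i-\lambda\bar R)\,s_i$, where $\lambda=0$ gives the raw credit and $\lambda=1$ the centered credit.

**Infinite rule spaces.** We also allow $\pi_\theta$ to be a density, differentiable in $\theta$, with respect to a fixed $\sigma$-finite measure. We then assume what the original proof uses implicitly. The variables $\gamma_S$, $s_i$ and $\gamma_Ss_i$ are integrable, and $\int\pi_\theta$ and each $J_m$ may be differentiated under the integral sign.

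## 3 THE COALITION PROOF

**Theorem 1 (Proposition 1 of Anonymous, 2027).** *In the setting of Section 2, with the rules drawn independently from $\pi_\theta$ and $\gamma$ independent of $\theta$, every real $\lambda$ satisfies*

$$
\mathbb E\Big[\sum_{i=1}^n(R_i-\lambda\bar R)\,s_i\Big]
=\sum_{m=1}^n\Big(\frac{n\,q_{m-1}}{m}+\lambda\,(q_m-q_{m-1})\Big)\nabla J_m(\theta). \tag{2}
$$

The case $\lambda=0$ is Equation 9 of the RuleForge paper, and $\lambda=1$ is its centering statement. The Shapley credit has $q_0=\dots=q_{n-1}=1/n$, so it ascends $\sum_{m\le n}J_m/m$ when raw and $\sum_{m<n}J_m/m$ when centered. Per-sample credit, with all weight on $q_0$, ascends $nJ_1$ and $(n-1)J_1$. Leave-one-out credit, with all weight on $q_{n-1}$, ascends $J_n$ and $J_{n-1}$.

**Proof of Theorem 1.**

**Step 1, one coalition.** Fix a coalition $S$ of size $m$ and numbers $a_1,\dots,a_n$ with $a_i=a$ for all $i\in S$. For a small $h\in\mathbb R^d$, draw each $r_i$ independently from $\pi_{\theta+a_ih}$. The rules in $S$ then all come from $\pi_{\theta+ah}$, so

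$$
\sum_{r_1,\dots,r_n}\gamma_S\prod_{i=1}^n\pi_{\theta+a_ih}(r_i)=J_m(\theta+ah). \tag{3}
$$

Take the gradient in $h$ at $h=0$. The product rule gives

$$
\mathbb E\Big[\gamma_S\sum_{i=1}^na_is_i\Big]=a\,\nabla J_m(\theta). \tag{4}
$$

**Step 2, adding up the coalitions.** Expand the credits by Equation 1, and let $b_S$ be the coefficient of $\gamma_S$ in $\bar R$. If $|S|=m$ and $i\in S$, then $\gamma_S$ occurs in $R_i$ only through $T=S\setminus\{i\}$. Its coefficient in $R_i-\lambda\bar R$ is therefore

$$
a_S=\frac{q_{m-1}}{\binom{n-1}{m-1}}-\lambda\,b_S, \tag{5}
$$

the same for every member $i$. By Equation 4, the expected update is $\sum_{S\ne\emptyset}a_S\nabla J_{|S|}$.

In each $R_i$, the coefficients of the coalitions of size $m$ total $q_{m-1}-q_m$, from the terms $k=m-1$ and $k=m$ of Equation 1. They have the same total in the mean $\bar R$. Since $\binom nm/\binom{n-1}{m-1}=n/m$,

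$$
\sum_{|S|=m}a_S=\frac{n\,q_{m-1}}{m}-\lambda\,(q_{m-1}-q_m), \tag{6}
$$

which is the weight in Equation 2. ∎

**Scope.** Finiteness is used only to differentiate Equation 3. On an infinite rule space, differentiating $\int\pi_\theta=1$ and $J_m$ under the integral sign gives $\mathbb E s_i=0$ and $\mathbb E[\gamma_S\sum_{i\in S}s_i]=\nabla J_m$. For $i\notin S$, independence gives $\mathbb E[\gamma_Ss_i]=0$. So Equation 4 still holds, and Step 2 is unchanged.

**A two-rule example.** For $n=2$, the Shapley update sorted by coalition is

$$
\tfrac12\gamma_{\{1\}}(s_1-s_2)+\tfrac12\gamma_{\{2\}}(s_2-s_1)+\tfrac12\gamma_{\{1,2\}}(s_1+s_2).
$$

In each term the members have coefficient $\tfrac12$, so the expectation is $\nabla J_1+\tfrac12\nabla J_2$. Here $\bar R=\tfrac12\gamma_{\{1,2\}}$, and centering deletes the third term.

## 4 COMPARISON AND CONSEQUENCES

**Observation 1. The proof drops the original's intermediate objects.** Table 1 sets the two arguments side by side. The original translates both sides of the theorem into functions $c_k(r)$, the expected marginal gains of a rule $r$ against $k$ fresh rules, and matches them there. Here these functions never arise. The scores of a coalition's members stay together, so no symmetry argument is needed to reduce them to one. Both proofs rest on the likelihood-ratio derivative, and both meet the difference $q_{m-1}-q_m$.

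Table 1: The ingredients of the two proofs, for a finite rule set.

| Task | Original proof | Section 3 |
|---|---|---|
| Describe the credit | Condition on $r_i$ and introduce $c_0,\dots,c_{n-1}$ | Read one coefficient |
| Reach $\nabla J_m$ | Score identity, then exchangeability, then a baseline argument | Differentiate Equation 3 |
| Sum over the group | Symmetry and the tower rule | Add the coefficients |
| Center | Second score identity, then average each $c_k$, then sum by parts | Included in the same sum |

**Observation 2. The rules need not share a distribution.** Let the $r_i$ be independent on a finite rule set, each with its own differentiable distribution $\pi^{(i)}_\theta$ and score $s_i=\nabla\log\pi^{(i)}_\theta(r_i)$. Let $J_S=\mathbb E\,\gamma_S$, and let $\bar J_m$ be the average of $J_S$ over $|S|=m$. Then Equation 2 holds with $\bar J_m$ in place of $J_m$.

Indeed, the right side of Equation 3 becomes $J_S(\theta+ah)$, so the expected update is $\sum_{S\neq\emptyset}a_S\nabla J_S$. Equation 1 treats all positions alike, so $b_S$ and $a_S$ depend only on $|S|$. The coalitions of size $m$ therefore contribute the sum in Equation 6 times $\nabla\bar J_m$.

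A rule whose distribution does not depend on $\theta$ has score zero, so this covers groups in which some fixed positions hold such independently drawn replayed rules. The RuleForge paper states this extension for the centered Shapley credit in a remark, although its written proof uses exchangeability.

**Observation 3. Other set-level advantages follow from one coefficient.** Return to the setting of Section 2. Equation 4 applies to any advantage that is a fixed linear combination of coalition gains in which each coalition's members have equal coefficients. Fix $1\le k<n$, and let $u_i$ be the mean gain of the coalitions of size $k$ that contain $i$.

- Takashiro et al. (2026) subtract from $u_i$ the mean gain of the coalitions of size $k$ that omit $i$. A member's coefficient is $1/\binom{n-1}{k-1}$, so the expected update is $(n/k)\nabla J_k$.
- Orney et al. (2026), in the version that uses every subset, subtract the mean gain of all coalitions of size $k$. A member's coefficient is $1/\binom{n-1}{k-1}-1/\binom nk$, so the expected update is $(n/k-1)\nabla J_k$.

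Both results are due to those papers, the first for the maximum of the rewards.

## 5 RELATED WORK

**Credit for groups of samples.** Theorem 1 is due to Anonymous (2027), whose proof is the only earlier one of the full statement that we have seen. A preprint on the same system also announces the objective of the Shapley credit (arXiv:2612.20271), and we have not compared its proof. Equation 4 is a form of the likelihood-ratio identity with a baseline (Williams, 1992), and we claim no novelty for it.

Tang et al. (2025) prove the leave-one-out case, raw and centered, for a general function of the samples. Their centered argument rewrites the expected update in terms of the coalitions of size $n-1$, and it is the closest precedent for Step 2. Estimators that sum over all subsets of one size appear in Walder & Karkhanis (2025), Takashiro et al. (2026) and Orney et al. (2026). MaxRL (Tajwar et al., 2026) and TailRL (Ramasubramanian et al., 2026) obtain the harmonic weights when the gain is a maximum of binary or bounded rewards, and TailRL proves that centering removes the last term. Gao et al. (2026) describe centering for any exchangeable group reward through two conditional expectations, which would still have to be computed for a semivalue.

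**Potentials in game theory.** The idea behind the equal coefficients comes from potential games (Monderer & Shapley, 1996). Ui (2000) and Sandholm (2010) characterize these as the games that split into components, one per coalition, in which the members have identical payoffs. Hart & Mas-Colell (1989) show that the Shapley value is the marginal contribution to a potential, and Calvo & Santos (1997) study potentials for a wider class of values that includes the semivalues. Our proof invokes none of these results. Its contribution is to apply their viewpoint to the expected update, where it gives all the weights of Theorem 1 at once.

## 6 LIMITATIONS AND CONCLUSION

The theorem is not new, and its original proof is already elementary, so the gain is a shorter argument with fewer ingredients. Like the original, the result concerns the expected plain policy gradient. It does not cover clipping, length normalization or division by the group's standard deviation. We do not revisit Proposition 2 of the RuleForge paper, a separate set of bounds for monotone submodular gains.

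A semivalue credit, centered or not, pays a coalition's gain to all of its members at one rate. The weight of $J_m$ in the objective is the sum of these rates over the coalitions of size $m$.
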